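# Serial correlation and prior robustness in log-concave Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper bounds the influence of the initial prior in any dynamic or hierarchical model whose posterior is a Markov chain with a log-concave joint density. The influence, measured in variation distance, decays exponentially in a sum of posterior summaries of consecutive states. When the summary is the canonical correlation, the rate is polynomial in the dimension. When it is the mutual information, the rate is dimension-free and is attained, up to a universal constant, by Gaussian examples. No smoothness, strong convexity, minorization or validity of the model is assumed. In bounded dimension, uniform forgetting therefore holds if and only if the correlations at some fixed lag stay away from one. As an application, Kalman's stability theorem is extended to controllable and detectable linear systems with arbitrary log-concave noise densities. The extension covers positive priors with exponential tails and every data sequence whose average log score is bounded below.

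**Keywords** Bayesian robustness · Density ratio separation · Filter stability · Log-concavity · Canonical correlation · Total variation

## 1 Introduction

A prior is often chosen for convenience, and its user would like evidence that the choice has ceased to matter. Classical merging theorems (Blackwell and Dubins 1962) supply it when the data follow the model. Smith and Rigat (2012) sought a bound which holds for the data in hand, however they arose, and which uses summaries of the posterior actually fitted. With local versions of the separation of DeRobertis (1978), they obtained one for a static parameter whose posterior concentrates. The state of a dynamic model does not usually concentrate. There their argument covers the power steady model of Smith (1979), whose evolution contracts separations by construction, but not general models with system noise.

Let $\theta_0,\dots,\theta_T$ be the states of a time series model, or the levels of a hierarchical model, with posterior density proportional to

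$$f_0(\theta_0)\prod_{t=1}^T q_t(\theta_{t-1},\theta_t).\tag{1}$$

Here $f_0$ is the *functioning* prior, and $q_t$ is the product of a transition density and an observed likelihood. Let $g_0$ be the *genuine* prior, positive on the same set $\Theta$ as $f_0$, and let $f_T,g_T$ be the two posterior densities of $\theta_T$. Write

$$d_V(f,g)=\int|f-g|,\qquad d^R_A(f,g)=\sup_{\theta,\phi\in A}\frac{g(\theta)f(\phi)}{f(\theta)g(\phi)}-1 .$$

The decay of $d_V(f_T,g_T)$ is known as filter stability. For linear Gaussian models it follows from controllability and detectability, by theory going back to Kalman and Bucy (1961). Elsewhere, exponential rates have mostly come from lower bounds on the transition density. These may be global (Atar and Zeitouni 1997), or imposed on sets selected by the observations (Budhiraja and Ocone 1997; Kleptsyna and Veretennikov 2008; Douc et al. 2010; Del Moral and Gerber 2026). Such bounds can fail for bounded or one-sided system noise. Van Handel (2009) uses observability instead, without rates and for data whose law is dominated by the model. Whiteley (2021) obtains dimension-free Wasserstein contraction for log-concave likelihoods and a Gaussian signal, given a contracting drift or enough strong log-concavity.

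In this paper we assume only that the density (1) is log-concave, and prove that

$$d_V(f_T,g_T)\le C\,d^R_\Theta(f_0,g_0)\exp\Big[-c\sum_{t=1}^T\max\Big\{e^{-2I_t},\frac{1-r_t}{D_t^3}\Big\}\Big].\tag{2}$$

The constants are universal. The numbers $I_t$ and $r_t$ are the mutual information and the largest canonical correlation of $(\theta_{t-1},\theta_t)$ under (1), and $D_t$ is the dimension of that pair. The genuine prior need not be log-concave. A converse shows that, in bounded dimension, correlations characterize forgetting. This is a counterpart, for log-concave chains, of the Gaussian theorem of Kolmogorov and Rozanov (1960).

Section 2 defines the memory of a chain. Examples 1 and 2 show that the rate in (2) is of the right order and that it cannot come from a spectral gap. Section 3 establishes three properties of log-concave chains, which Sect. 4 combines into the main theorem. Section 5 treats dynamic linear models, with and without static parameters. Section 6 discusses the limits of the results, and a one-dimensional estimate is proved in the appendix.

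## 2 Log-concave chains and their memory

**Definition 1** A *log-concave chain* is a Markov chain $X_0,\dots,X_T$, with $X_t\in\mathbb R^{d_t}$, which has a log-concave joint density.

The chain need not be homogeneous. Marginals of log-concave functions are log-concave (Prékopa 1973), so every subsequence of a log-concave chain is another. Unless stated otherwise, we use the version of a log-concave density which is positive on an open convex set and zero elsewhere. The letters $c,C$ denote positive constants, which are universal outside Sect. 5.

**Definition 2** The *memory* of a pair $(X,Y)$ is

$$\Delta(X,Y)=\sup_{|h|\le1}\operatorname{sd}\big(\mathbb E[h(Y)\mid X]\big)=\sup\{\operatorname{Cov}(\psi(X),h(Y)):\operatorname{Var}\psi(X)\le1,\ |h|\le1\}.$$

Let $I(X;Y)$ be the mutual information, $r(X,Y)$ the largest correlation between linear functions of $X$ and of $Y$, and $D$ the dimension of $(X,Y)$. Put

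$$s(X,Y)=\max\{e^{-2I(X;Y)},\,(1-r(X,Y))/D^3\}\le1 .$$

For a chain, write $s_t=s(X_{t-1},X_t)$ and $S=\sum_{t=1}^Ts_t$.

Memory measures prior robustness. The genuine posterior has density $\psi(\theta_0)\propto g_0(\theta_0)/f_0(\theta_0)$ with respect to the functioning one. Taking moments under the latter,

$$d_V(f_T,g_T)=\mathbb E\big|\mathbb E[\psi-1\mid\theta_T]\big|\le\operatorname{sd}(\psi)\,\Delta(\theta_0,\theta_T).\tag{3}$$

Conversely, the choices $\psi=1+(\mathbb E[h\mid\theta_0]-\mathbb Eh)/4$ show that the supremum of $d_V(f_T,g_T)$ over priors with $d^R_\Theta(f_0,g_0)\le2$ is at least $\Delta^2/4$.

The sum $S$ is often easy to bound. Let $p$ be the joint density and $\mathcal H$ the differential entropy. The Markov property gives $\sum I_t=\sum\mathcal H(X_t)-\mathcal H(X_0,\dots,X_T)$. By the inequalities of Gibbs and Jensen, for any constants $\xi_t$,

$$\sum_{t=1}^TI_t\le\log\sup p+\sum_{t=0}^T\Big(\mathbb E|X_t-\xi_t|+\log\int_{\mathbb R^{d_t}}e^{-|x|}dx\Big),\qquad S\ge T\exp\Big(-\frac2T\sum_{t=1}^TI_t\Big).\tag{4}$$

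*Example 1* For a scalar Gaussian chain, $s_t=e^{-2I_t}=1-r_t^2$, as in Linfoot (1957). Suppose that every $r_t^2\ge1/2$. Taking $\psi$ linear and $h$ a sign function gives

$$\Delta(X_0,X_T)\ge\sqrt{2/\pi}\,\prod_tr_t\ge\sqrt{2/\pi}\;e^{-S}.$$

A general bound $Ce^{-cS}$ is therefore sharp up to its constants.

*Example 2* For $N\ge1$, let a scalar chain have density proportional to $\exp(\sum x_t)$ on the convex set

$$0<x_t<N,\qquad x_t<(1+1/N)x_{t-1},\qquad x_{t-1}<(1+1/N)x_t .$$

The variables $Z_t=N-X_t$ have density proportional to $\exp(-\sum z_t)$ on a subset of the positive orthant containing $(0,1/2)^{T+1}$. This density and $\mathbb E\exp(\sum Z_t/2)$ are thus at most $C^T$. By (4), $S\ge cT$ for every $N$.

Now fix $T$ and let $N\to\infty$. Then $X_T/X_0\to1$ uniformly. By scaling, the density of $X_0$ on $(0,1)$ is proportional to $x^T$ times a factor between $1$ and $e^{2T+2}$. Hence $\mathbb P(X_T<1\mid X_0<1)\to1$. The two events have the same vanishing probability, so the maximal correlation of $X_0$ and $X_T$ tends to one. No value of $S$, however large, guarantees a uniform contraction in $L^2$.

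We use three standard facts. For the first two see Lovász and Vempala (2007, Sect. 5).

**(F1)** A log-concave density is at most $Me^{-a|x|}$ for some $M,a>0$. On the line, one with unit variance is at most $1$, and its fourth central moment is at most $C$.

**(F2)** There is a universal $K_0$ such that a log-concave density $p$ on $\mathbb R^D$, with mean zero and identity covariance, satisfies $p(v)\ge e^{-K_0D}\sup p$ for $|v|\le1/9$.

**(F3)** Let $\varphi$ be a function on an open convex set, with $\int(1+|x|)|\varphi|<\infty$ and $\int\varphi=0$. Lebesgue measure on that set is a mixture of measures, each of which gives $\varphi$ integral zero. Each is either a point mass or has a log-concave density on an interval of a line (Klartag 2017, Theorem 1.2; trivial in dimension one).

## 3 Three properties of log-concave chains

Let $\mu_t$ be the law of $X_t$, and let $P_{i,j}$ be the transition kernel from time $i$ to time $j$.

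**Definition 3** A law is *admissible at time $t$* if it is the law of $X_t$ given $(X_0,\dots,X_t)\in H$, for some convex set $H$ of positive probability.

Such conditioning preserves log-concavity and leaves the later transitions unchanged. We write $\mathbb P_\nu$ for the law of the chain started from $\nu$. If $\nu$ is admissible at time $i$, then $\mathbb P_\nu$ has a log-concave density. Moreover $\nu P_{i,j}$ is admissible at time $j$, and $\nu(\cdot\mid H)$ is admissible at time $i$ for convex $H$.

### 3.1 Crossing property

The first property is a conductance bound, proved by the localization method of Lovász and Simonovits (1993) and Kannan et al. (1995). Its essential feature is that one bounded function $\gamma_t$ controls all admissible laws at once.

Suppose that $(U,Y)$ has a log-concave density $p^*(u,y)$, where $U$ is real with mean zero, variance one and density $m$. Define

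$$\Omega(u,\delta)=\int\min\{p^*(u,y),p^*(u+\delta,y)\}\,dy,\qquad\omega(\delta)=\int\Omega(u,\delta)\,du,\qquad W=\int_0^\infty\omega(\delta)\,d\delta .$$

The following estimate is proved in the appendix.

**Lemma 1** *For $0<a\le1/2$ there is $c_0(a)>0$ such that, for all Borel sets $A,B$ with $a\le\mathbb P(U\in A)\le1-a$,*

$$\mathbb P\{1_A(U)\ne1_B(Y)\}\ge c_0(a)\,W .$$

**Proposition 1** *For each $t$ there is a function $\gamma_t$, with values in $[0,1]$ and $\mu_{t-1}(\gamma_t)\ge1/4$, such that*

$$\mathbb P_\nu\{1_A(X_{t-1})\ne1_B(X_t)\}\ge c_1(a)\sqrt{s_t}\;\nu(\gamma_t)^2\tag{5}$$

*for all $\nu$ admissible at time $t-1$ and all Borel $A,B$ with $a\le\nu(A)\le1-a$. The constant $c_1(a)>0$ depends only on $a$.*

*Proof* Write $(X,Y)=(X_{t-1},X_t)$, with density $p$, marginals $p_X,p_Y$ and conditional density $p(y\mid x)$.

Apply (F3) to $1_A-\nu(A)$ times the density of $\nu$. This function vanishes nowhere inside the support, so the point masses contribute nothing. Thus $\nu$ is a mixture of probability laws $\nu^*$ on lines, each with $\nu^*(A)=\nu(A)$.

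Parametrize such a line as $x(u)=x_0+\sigma ue$, with $|e|=1$, so that $U$ is standardized. The density $p^*(u,y)=m(u)p(y\mid x(u))$ is log-concave, being a log-concave weight times a restriction of the joint density under $\mathbb P_\nu$. Put $b=\nu^*(\gamma)$. By Lemma 1 and Jensen's inequality over the mixture, it suffices to choose $\gamma$ so that $W\ge c\sqrt{s_t}\,b^2$ on every line. We give one choice for each term in the definition of $s_t$.

*Information.* Let $I=I(X;Y)$ and $\ell=e^Ip_Y$, and set

$$\gamma(x)=\int\min\{p(y\mid x),\ell(y)\}\,dy .$$

The function $\Gamma(z)=\iint\min\{p,e^zp_Xp_Y\}$ is log-concave by Prékopa's theorem. It is also the continuous distribution function of

$$Z=\log\frac{p(X,Y)}{p_X(X)p_Y(Y)}-E,$$

where $E$ is an independent standard exponential variable. Since $\mathbb EZ=I-1$ and $\Gamma(Z)$ is uniform, Jensen's inequality gives $\log\Gamma(I-1)\ge\mathbb E\log\Gamma(Z)=-1$. Hence $\mathbb E\gamma(X)=\Gamma(I)\ge1/e$.

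On a line, let $\Lambda(y,\tau)$ be the length of $\{u:p^*(u,y)>\tau\}$. Since $m\le1$,

$$b\le\iint\min\{p^*(u,y),\ell(y)\}\,du\,dy=\int\!\!\int_0^{\ell(y)}\Lambda\,d\tau\,dy,\qquad 2W=\int\!\!\int_0^\infty\Lambda^2\,d\tau\,dy .$$

As $\int\ell=e^I$, the Cauchy–Schwarz inequality gives $W\ge e^{-I}b^2/2$.

*Correlation.* Before localizing, transform $X$ and $Y$ separately to have mean zero and identity covariance. The joint covariance then has no eigenvalue below $1-r$. By (F2), $p(v,0)\ge e^{-K_0D}\sup p$ for $|v|\le\sqrt{1-r}/9$. Put

$$\lambda=\frac1{10(K_0+1)D},\qquad\rho=\frac{\lambda\sqrt{1-r}}9,\qquad q(x,y)=\inf_{|v|\le\rho}p(x+v,y).$$

Log-concavity gives $q((1-\lambda)z)\ge e^{-K_0D\lambda}p(z)$. Therefore

$$\int q\ge(1-\lambda)^De^{-K_0D\lambda}\ge9/10 .$$

Let $\gamma$ be the indicator of the set where $|x|\le2\sqrt D$ and $\int q(x,y)\,dy\ge p_X(x)/2>0$. Since $q\le p$, Markov's inequality gives $\mathbb E\gamma(X)\ge1-1/4-1/5$.

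Suppose that $\gamma(x)=1$ and $|v|\le\rho$. Then $p_X(x\pm v)\ge p_X(x)/2$, and so

$$p_X(x+v)\le p_X(x)^2/p_X(x-v)\le2p_X(x).$$

Both $p(y\mid x)$ and $p(y\mid x+v)$ therefore dominate $q(x,y)/\{2p_X(x)\}$, whose integral is at least $1/4$.

On a line, $m\le1$ gives $b\le4\sqrt D/\sigma$. For $0\le\delta\le b\rho/(4\sqrt D)$ we thus have $\sigma\delta\le\rho$ and $\delta\le b/2$. Unimodality gives $\int\{m(u)-m(u+\delta)\}_+du\le\delta$, so

$$\omega(\delta)\ge\frac14\int\gamma(x(u))\min\{m(u),m(u+\delta)\}\,du\ge\frac{b-\delta}4\ge\frac b8 .$$

Hence $W\ge b^2\rho/(32\sqrt D)\ge c\,b^2\sqrt{(1-r)/D^3}$. □

### 3.2 Averaging property

Inequality (5) concerns only sets of moderate probability. As with weak Poincaré inequalities (Röckner and Wang 2001), this is enough to flatten bounded functions to a fixed accuracy.

**Proposition 2** *For each $\varepsilon\in(0,1)$ there is $S_0$, depending only on $\varepsilon$, with the following property. If $\sum_{i<t\le j}s_t\ge S_0$, there is a set $V$ with $\mu_i(V)\le64\varepsilon^2$ such that*

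$$\operatorname{sd}_\nu(P_{i,j}h)\le\varepsilon\quad\text{for all }0\le h\le1\tag{6}$$

*whenever $\nu$ is admissible at time $i$ and $\nu(V)\le1/2$.*

*Proof* For any $i<j$ and admissible $\nu$, put $b_t=\mathbb E_\nu\gamma_t(X_{t-1})$. We first show that, for a suitable $S_1(\varepsilon)$, (6) holds provided that

$$\sum_{i<t\le j}s_t\ge S_1,\qquad\sum_{i<t\le j}s_tb_t\ge\frac1{16}\sum_{i<t\le j}s_t .\tag{7}$$

Under $\mathbb P_\nu$, the variables $M_t=P_{t,j}h(X_t)$ form a martingale in $[0,1]$. If (6) fails, every $M_t$ has variance greater than $\varepsilon^2$. Put $a=\varepsilon^2/4$, and let $z_-\le z_+$ be quantiles of $M_{t-1}$ of orders $a$ and $1-a$. Then $\varepsilon^2<(z_+-z_-)^2+2a$, so $z_+-z_-\ge\varepsilon/2$.

For $z_-<z<z_+$, apply (5) to the events $\{M_{t-1}>z\}$ and $\{M_t>z\}$. Integrating over $z$ gives

$$\mathbb E_\nu|M_t-M_{t-1}|\ge\tfrac12\varepsilon\,c_1(a)\sqrt{s_t}\,b_t^2 .$$

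Orthogonality of the increments and Jensen's inequality now yield

$$1\ge\sum_t\mathbb E_\nu(M_t-M_{t-1})^2\ge\tfrac14\varepsilon^2c_1(a)^2\sum_ts_tb_t^4\ge\tfrac14\varepsilon^2c_1(a)^2\,16^{-4}S_1 .$$

This is impossible when $S_1$ is large, which proves the claim.

Take $S_0=2S_1+1$. Split the block at a time $l$ so that each part has sum at least $S_1$, and define

$$\bar\gamma=\sum_{l<t\le j}s_t\,P_{l,t-1}\gamma_t\Big/\sum_{l<t\le j}s_t,\qquad V=\{P_{i,l}\bar\gamma<1/8\}.$$

The law $\mu_i$ satisfies (7) on the first part. Under $\mu_i$, the function $P_{i,l}\bar\gamma$ therefore has mean at least $1/4$ and standard deviation at most $\varepsilon$. Hence $\mu_i(V)\le64\varepsilon^2$.

If $\nu(V)\le1/2$, then $\nu P_{i,l}(\bar\gamma)\ge1/16$, so $\nu P_{i,l}$ satisfies (7) on the second part. Thus $\operatorname{sd}_\nu(P_{i,j}h)\le\operatorname{sd}_{\nu P_{i,l}}(P_{l,j}h)\le\varepsilon$. □

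### 3.3 Covering property

The third property replaces an arbitrary small set by convex pieces. It is a Calderón–Zygmund decomposition; see Korenovskyy et al. (2005) for a sharper version.

**Proposition 3** *Let $\nu$ have a density on $\mathbb R^d$, and let $\nu(E)\le1/4$. There are countably many disjoint boxes $H_i$, possibly unbounded, which cover $E$ up to a null set and satisfy $1/4<\nu(E\mid H_i)\le1/2$.*

*Proof* Starting from $\mathbb R^d$, repeatedly cut every box into halves of equal mass, using the coordinates in rotation. Let $\mathcal F_n$ be the resulting filtration.

For $\phi=\arctan x_k$, the martingale $\mathbb E[\phi\mid\mathcal F_n]$ converges in $L^1$. At a step which cuts coordinate $k$, the $L^1$ norm of its increment equals the $L^1$ distance from $\phi$ to its conditional median given $\mathcal F_n$. Every coordinate is therefore $\mathcal F_\infty$-measurable up to null sets, and $\nu(E\mid\mathcal F_n)\to1_E$ almost surely.

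Select a box the first time that the conditional probability of $E$ exceeds $1/4$. This happens at almost every point of $E$, and one cut can at most double that probability. □

## 4 Variation distance and serial dependence

**Theorem 1** *There are universal constants $c,C>0$ such that every log-concave chain satisfies*

$$c\,r(X_0,X_T)^3\le\Delta(X_0,X_T)\le Ce^{-cS}.\tag{8}$$

The difficulty is that the exceptional sets of Proposition 2 have a fixed small probability, while (8) requires an exponentially small error. We cover them by convex sets and restart the chain on each, in the manner of John and Nirenberg (1961).

*Proof* Fix $\varepsilon=10^{-8}$ and the corresponding $S_0$. Since $\Delta\le1$, for the upper bound we may assume $S\ge S_0$. Divide time into $n\ge S/(S_0+1)-1$ consecutive blocks, each with sum at least $S_0$. Relabel their endpoints $0,\dots,n$. Let $Q_k$ be the kernel from endpoint $k$ to endpoint $k+1$, and let $V_k$ be the set supplied by Proposition 2.

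Take $h_n$ with $|h_n|\le1$ and $\mu_n(h_n)=0$. Put $h_k=Q_kh_{k+1}$ and $\eta_k=2^{k-n}$. Define $E_n=\emptyset$ and

$$E_k=V_k\cup\{Q_k1_{E_{k+1}}>1/64\}\cup\{|h_k|>\eta_k\}.$$

We prove two statements by backward induction:

(a) $\mu_k(E_k)\le1/128$;

(b) $\nu(h_k^2)\le8\eta_k^2$ for every $\nu$ admissible at $k$ with $\nu(E_k)\le1/2$.

Both hold for $k=n$. Assume that they hold for $k+1$.

For (b), Proposition 2 applies to $\nu$. The function $Q_k1_{E_{k+1}}$ therefore has standard deviation at most $\varepsilon$ under $\nu$. It is also at most $1/64$ with probability at least $1/2$. Hence $\nu'=\nu Q_k$ satisfies

$$\nu'(E_{k+1})\le1/64+\sqrt2\,\varepsilon\le1/32 .$$

Cover $E_{k+1}$ by the boxes of Proposition 3 for $\nu'$. Their total mass is at most $1/8$. Each $\nu'(\cdot\mid H_i)$ is admissible and gives $E_{k+1}$ probability at most $1/2$, so the induction hypothesis applies to it. Outside the boxes, $|h_{k+1}|\le\eta_{k+1}$ almost surely. Thus

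$$\nu(h_k^2)\le\nu'(h_{k+1}^2)\le\eta_{k+1}^2+\tfrac18\cdot8\eta_{k+1}^2=8\eta_k^2 .$$

For (a), Proposition 2 applies to $\mu_k$. Since $\mu_{k+1}(E_{k+1})\le1/128$, Chebyshev's inequality gives

$$\mu_k(Q_k1_{E_{k+1}}>1/64)\le128^2\varepsilon^2 .$$

By (a) and (b) at $k+1$, the function $\phi=h_{k+1}/\eta_{k+1}$ has second moment at most $8$ under $\mu_{k+1}$, and its mean is zero. Truncating it at $\pm R$ changes it by at most $8/R$ in $L^1$. Applying (6) to the rescaled truncation, with $R=\varepsilon^{-1/2}$, gives

$$\mu_k|Q_k\phi|\le2R\varepsilon+16/R=18\sqrt\varepsilon .$$

Since $|h_k|>\eta_k$ means $|Q_k\phi|>1/2$, we obtain

$$\mu_k(E_k)\le64\varepsilon^2+128^2\varepsilon^2+36\sqrt\varepsilon<1/128 .$$

This completes the induction.

At $k=0$, statements (a) and (b) give $\mu_0(h_0^2)\le8\cdot4^{-n}$. Taking $h_n=(h-\mu_n(h))/2$ for arbitrary $|h|\le1$ yields $\Delta\le2\sqrt8\cdot2^{-n}$. This is the upper bound.

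For the lower bound, let $U$ be the standardized first canonical variable of $X_0$, and put $Z=\mathbb E[U\mid X_T]$. Then $r\le\|Z\|_2$ and $\|Z\|_1\le\Delta$. By Hölder's inequality and (F1), $\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2\le C\Delta$. □

The first corollary expresses the result through the quantities used by Smith and Rigat (2012). Let $p_f,p_g$ be the marginal likelihoods under the two priors.

**Corollary 1** *If (1) is log-concave, then (2) holds. Suppose also that $g_0\le\Lambda f_0$ and $p_f/p_g\le k$. If $A\subseteq\Theta$ has functioning posterior probability $\alpha>0$, then*

$$d_V(f_T,g_T)\le Ce^{-cS}\min\Big\{\sqrt{k\Lambda},\ \ \alpha^{-1/2}d^R_A(f_0,g_0)+k\Lambda\sqrt{1-\alpha}\Big\}.$$

*Proof* By (3), it suffices to bound $\operatorname{sd}(\psi)$. Since $\mathbb E\psi=1$, the number $\psi_A=\inf_A\psi$ is at most $1/\alpha$. On $A$ we have $0\le\psi-\psi_A\le d^R_A\psi_A$, and $A=\Theta$ gives (2).

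Under the further assumptions $\psi\le k\Lambda$. Hence $\mathbb E\psi^2\le k\Lambda$, and $|\psi-\psi_A|\le k\Lambda$ off $A$. Now use $\operatorname{sd}(\psi)\le\|\psi-\psi_A\|_2$. □

**Corollary 2** *Consider any family of log-concave chains with states of dimension at most $d$. Take suprema over its members and over all available times $t$. The following are equivalent:*

*(i) $\sup r(X_t,X_{t+k})<1$ for some $k$;*

*(ii) $\sup\Delta(X_t,X_{t+n})\to0$ as $n\to\infty$;*

*(iii) the convergence in (ii) is exponentially fast.*

*If the supremum in (i) is $1-\delta$, then $\Delta(X_t,X_{t+n})\le C\exp(-c\,\delta\lfloor n/k\rfloor/d^3)$.*

*Proof* Memory decreases with the lag, by the Markov property. Applying Theorem 1 to $X_t,X_{t+k},X_{t+2k},\dots$ gives the stated bound, so (i) implies (iii). Clearly (iii) implies (ii), and the lower bound in (8) shows that (ii) implies (i). □

*Example 3* Some dependence on dimension is necessary when only correlations are used. Let $d_0=d_T=m$ and $d_t=2m$ otherwise, and take the uniform law on $\{|x_{t-1}|+|x_t|<2\text{ for all }t\}$. By symmetry every $r_t=0$.

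The norms $u_t=|x_t|$ have density proportional to $\prod_{t\ge1}(u_{t-1}u_t)^m\prod_{t\ge0}u_t^{-1}$. Fix $T$ and let $m\to\infty$. By Laplace's method, $2-u_{t-1}-u_t=O_P(1/m)$, while $\sqrt m(u_0-1)$ has a nondegenerate centred normal limit. Thus $u_T-1=(-1)^T(u_0-1)+O_P(1/m)$, and comparing signs gives $\Delta(X_0,X_T)\to1$.

## 5 Application to dynamic linear models

Let the state $\theta_t\in\mathbb R^d$ evolve by

$$\theta_t=G\theta_{t-1}+Bw_t,\tag{9}$$

where the $w_t$ have a common log-concave density and are independent of each other and of $\theta_0$. Let the observation at time $t$ contribute an upper semicontinuous log-concave likelihood $L_t(\theta_t)$. We assume that it can be scaled so that

$$L_t(\theta)\le\exp(-|F\theta-z_t|)\tag{10}$$

for a fixed matrix $F$ and some vectors $z_t$. Throughout this section we also assume the two classical conditions:

- *Controllability:* the matrix $(B,GB,\dots,G^{d-1}B)$ has rank $d$.
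- *Detectability:* $G-JF$ has spectral radius below one for some matrix $J$.

Write $Z_T(f_0)=\mathbb E\prod_{t=1}^TL_t(\theta_t)$, with the expectation taken under (9) and the prior $f_0$.

*Example 4* Let $y_t=F_0\theta_t+v_t$, where the $v_t$ are independent with a common log-concave density. By (F1), condition (10) holds with $F=aF_0$ and $z_t=ay_t$, and $Z_T=M^{-T}p_f(y_1,\dots,y_T)$. Thus $T^{-1}\log Z_T$ is the average log score of the one-step forecasts, up to a constant. Both noises may be uniform, one-sided or Laplace, and $G$ may be explosive.

When $G$ has spectral radius below one we may instead take $F=0$. Any log-concave likelihoods bounded by one are then allowed, including those of logistic and Poisson regression.

**Lemma 2** *Fix a log-concave prior $\pi$ and $K>0$. Let $\pi_{0|T}$ be the posterior of $\theta_0$ after $T$ observations. Whenever $Z_T(\pi)\ge e^{-KT}$, the posterior at time $T$ satisfies*

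$$\Delta(\theta_0,\theta_T)\le Ce^{-cT},\qquad d_V(\pi_{0|T},\pi_{0|T-1})\le Ce^{-cT}.\tag{11}$$

*The constants depend only on $K$, $\pi$, the law of $w_t$ and $(G,B,F)$. They are uniform on compact sets of controllable and detectable triples.*

*Proof* We may assume $T\ge d$. Put $X_k=\theta_{kd}$ for $0\le k\le n=\lfloor T/d\rfloor$. By controllability, the noise accumulated over $d$ steps has a log-concave density, bounded in terms of its covariance by (F2). The posterior density of $(X_0,\dots,X_n)$ is therefore at most $C^Te^{KT}$. This posterior is Markov. It is also log-concave, being a linear image of the posterior of $(\theta_0,w_1,\dots,w_T)$.

Set $\tilde v_t=F\theta_t-z_t$ and

$$N=|\theta_0|+\sum_{t=1}^T|w_t|+\sum_{t=1}^{T-1}|\tilde v_t| .$$

For small $a>0$, (10) and (F1) bound the posterior mean of $e^{aN}$ by $C^Te^{KT}$. Hence $\mathbb EN\le CT$.

Define $\xi_0=\xi_1=0$ and $\xi_t=(G-JF)\xi_{t-1}+Jz_{t-1}$. For $t\ge2$, the errors $e_t=\theta_t-\xi_t$ obey

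$$e_t=(G-JF)e_{t-1}+J\tilde v_{t-1}+Bw_t,\tag{12}$$

so $\sum_{t\le T}|e_t|\le CN$. By (4), the chain $(X_k)$ has $S\ge cT$. Since $\Delta(\theta_0,\theta_T)\le\Delta(X_0,X_n)$, Theorem 1 gives the first inequality. A single $J$, and a single norm in which $G-JF$ contracts, serve all nearby triples. This gives the uniformity.

So far we have used only that the last likelihood is log-concave and at most one. The first inequality therefore remains valid when $L_T$ is replaced by the larger log-concave function

$$L^\tau(\theta)=\sup_uL_T(u)e^{-\tau|\theta-u|},\qquad\tau\ge0 .$$

As $\tau$ runs from $0$ to $\infty$, this decreases continuously from a constant to $L_T$. The posterior of $\theta_0$ moves from $\pi_{0|T-1}$ to $\pi_{0|T}$, and the normalizing constant decreases continuously within $[e^{-KT},1]$.

Divide $[0,\infty]$ into at most $2KT+1$ intervals $[\tau,\tau']$, on each of which that constant falls by a factor of at most two. The function $h=L^{\tau'}/L^\tau$ lies in $[0,1]$ and has posterior mean at least $1/2$ at $\tau$. Across the interval, the probability of any event $\{\theta_0\in A\}$ changes by

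$$|\operatorname{Cov}_\tau(1_A(\theta_0),h(\theta_T))|\big/\mathbb E_\tau h\le2Ce^{-cT}.$$

Summing over the intervals and reducing $c$ proves the second inequality. □

**Theorem 2** *Let the model (9)–(10) be controllable and detectable. Let $f_0,g_0$ be positive densities, not necessarily log-concave, which are bounded by $\Lambda e^{-\lambda|\theta|}$ for some $\Lambda,\lambda>0$. For every data sequence such that*

$$\liminf_{T\to\infty}T^{-1}\log Z_T(f_0)>-\infty,\tag{13}$$

*we have*

$$\limsup_{T\to\infty}T^{-1}\log d_V(f_T,g_T)<0 .$$

*In the additive noise model of Example 4, (13) holds almost surely when the data are generated by the model with prior $f_0$.*

*Proof* Take $\pi\propto e^{-\lambda|\theta|}$. Since $Z_T(\pi)\ge cZ_T(f_0)$ and $Z_T$ decreases in $T$, there is $K$ with $Z_T(\pi)\ge e^{-KT}$ for all $T\ge1$. By (11), $\pi_{0|T}$ converges in variation to a probability density.

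The ratio $g_0/\pi$ is bounded and positive, so its mean under $\pi_{0|T}$ has a positive limit. The normalized ratio $\psi$ in (3), with $\pi$ as functioning prior, is therefore bounded uniformly in $T$. Thus $d_V(\pi_T,g_T)\le Ce^{-cT}$. The same holds for $f_T$, and the triangle inequality gives the first claim.

For the second, $\tilde p(y_1,\dots,y_T)=\prod_tc\,e^{-|z_t-F\xi_t|}$ is a probability density for a suitable $c$, because $\xi_t$ depends only on earlier observations. Hence $\mathbb E(\tilde p/p_f)\le1$. By the Borel–Cantelli lemma, $p_f\ge\tilde p/T^2$ eventually. By (12) and the strong law, $-\log\tilde p=O(T)$ almost surely. □

Most models also contain a static parameter $\zeta$, such as a noise scale or an entry of $G$. Let $\zeta$ range over a compact Euclidean set. Suppose that $G,B,F$ are continuous in $\zeta$, that $L_t(\theta;\zeta)$ is jointly measurable, and that the assumptions of this section hold for each $\zeta$. No concavity in $\zeta$ is required.

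Under the functioning prior, let $\theta_0$ be log-concave and independent of $\zeta$. Now write $f_T,g_T$ for the posteriors of $(\zeta,\theta_T)$, and $f_T^\zeta,g_T^\zeta$ for those of $\zeta$. Let $Z_T(\zeta)$ be the conditional normalizing constant and $Z_T$ its prior mean.

**Theorem 3** *In this setting, let the two joint priors of $(\zeta,\theta_0)$ have finite separation $d^R_\Theta$.*

*(a) For each $K$ there are $c,C>0$, independent of $T$ and of the data, such that $Z_T\ge e^{-KT}$ implies*

$$0\le d_V(f_T,g_T)-d_V(f^\zeta_T,g^\zeta_T)\le C\,d^R_\Theta\,e^{-cT}.$$

*(b) Suppose that $g_0/f_0$ and all the $L_t$ are continuous, and that $f_T^\zeta$ converges weakly to a point mass at $\zeta^*$. Suppose also that $Z_T(\zeta)\ge e^{-KT}$ for all $T$ and all $\zeta$ in a neighbourhood of $\zeta^*$. Then $d_V(f_T,g_T)\to0$.*

*Proof* The left inequality in (a) follows by marginalization. The difference is at most $\mathbb E|\mathbb E[\psi\mid\zeta,\theta_T]-\mathbb E[\psi\mid\zeta]|$, and $\psi$ has oscillation at most $d^R_\Theta$. The set where $Z_T(\zeta)<e^{-(K+1)T}$ has posterior probability at most $e^{-T}$. Off this set, apply Lemma 2 conditionally on $\zeta$.

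In (b), the neighbourhood has positive prior probability, so (a) applies with a larger $K$. The ratio $g^\zeta_T/f^\zeta_T$ is proportional to the posterior mean $\phi_T(\zeta)=\mathbb E[g_0/f_0\mid\zeta]$. These functions are uniformly bounded above and away from zero. On the neighbourhood they are continuous by dominated convergence, and they converge uniformly by (11). Hence $\phi_T(\zeta)$ tends to a positive constant in posterior probability, and $d_V(f_T^\zeta,g_T^\zeta)\to0$. □

## 6 Discussion

For a static parameter and comparably rough priors, Smith and Rigat (2012) showed that small posterior variance certifies robustness. Theorem 1 identifies the corresponding certificate for log-concave dynamic and hierarchical models, namely imperfect posterior correlation between successive states. Like theirs, it refers only to the fitted posterior and does not presume that the model is true. Theorems 2 and 3 replace it by the running log score, which is available on-line. Under the conditions of Theorem 3, all lasting influence of the prior passes through the static parameters.

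The results have three limitations. First, the universal constant $c$ produced by the proof is very small, so (2) identifies the order of the rate but is not yet a useful numerical diagnostic. Second, Example 3 shows that the correlation bound must depend on dimension, but we do not claim that the exponent three is optimal. Third, log-concavity excludes Student $t$ noise, and it cannot simply be dropped. If $X_t=2\xi+U_t$, with one fair sign $\xi$ and independent uniform variables $U_t$ on $[-1,1]$, then every $I_t=\log2$, and yet $\Delta(X_0,X_T)=1$ for all $T$.

## 7 Appendix

We prove Lemma 1. By Prékopa's theorem, $\Omega$ and $\omega$ are log-concave. Also $\omega$ is continuous, $\omega(0)=1$, and

$$\omega(\delta)\le\mathbb P(|U|\ge\delta/2)\le4/\delta^2 .$$

Choose $\delta_0\le3$ with $\omega(\delta_0)=1/2$. For $\delta\ge\delta_0$ we have $\omega(\delta)\le2^{-\delta/\delta_0}$, so $W\le2\delta_0\le6$. Since $\Omega(u,\delta_0)\le m(u)$ and $\mathbb P(|U|>2)\le1/4$, some $u_0\in[-2,2]$ satisfies $\Omega(u_0,\delta_0)\ge1/16$.

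Put $R=4/\sqrt a$. Call $u$ *central* if both tails of $U$ at $u$ have probability at least $a/8$. A central point has $|u|\le R$. On one side of it $m\le m(u)$, and that side has mass at least $a/16$ within $[-R,R]$. Therefore $m(u)\ge\eta:=a/(32R)$.

Let $e=\mathbb P\{1_A(U)\ne1_B(Y)\}$. If $e\ge a/4$ the lemma follows from $W\le6$, so assume that $e<a/4$. The function $v(u)=\mathbb P(Y\in B\mid U=u)$ is continuous where $m>0$. This follows from Scheffé's argument, as $p^*$ is lower semicontinuous and $m$ is continuous there.

Since $e=\mathbb E|1_A(U)-v(U)|$, each of $\{v>1/2\}$ and $\{v<1/2\}$ has probability greater than $a/2$. Hence $v(u_*)=1/2$ for some $u_*$ between the quantiles of orders $a/4$ and $1-a/4$.

Choose $u_1=u_*\pm a/8$ so that $u_*$ lies between $u_0$ and $u_1$. As $m\le1$, both $u_*$ and $u_1$ are central. Write $u_*=\lambda u_0+(1-\lambda)u_1$, where $\lambda\ge a/\{8(R+2)\}$. Interpolating between $(u_0,\delta_0)$ and $(u_1,0)$ gives $\Omega(u_*,\lambda\delta_0)\ge\eta$. Interpolating again, with $(u_*,0)$, gives

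$$\Omega(u_*,\tau\lambda\delta_0)\ge m(u_*)\,\eta^\tau,\qquad0\le\tau\le1 .$$

There is thus $\kappa(a)>0$ such that $\Omega(u_*,\delta)\ge\frac34m(u_*)$ for $0\le\delta\le\kappa(a)\delta_0$.

The function $p^*(u_*,\cdot)$ gives mass $m(u_*)/2$ to each of $B$ and $B^c$. For these $\delta$, the function $p^*(u_*+\delta,\cdot)$ therefore gives mass at least $m(u_*)/4$ to each. Whether or not $u_*+\delta$ belongs to $A$, one of the two masses contributes to $e$. Integrating over $\delta$,

$$e\ge\tfrac14\eta\,\kappa(a)\,\delta_0\ge\tfrac18\eta\,\kappa(a)\,W .\qquad□$$

## References

Atar, R., Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Annales de l'Institut Henri Poincaré B, 33*, 697–725.

Blackwell, D., Dubins, L. (1962). Merging of opinions with increasing information. *The Annals of Mathematical Statistics, 33*, 882–886.

Budhiraja, A., Ocone, D. (1997). Exponential stability of discrete-time filters for bounded observation noise. *Systems and Control Letters, 30*, 185–193.

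Del Moral, P., Gerber, M. (2026). A perturbation theory for Feynman–Kac models and their particle interpretations. arXiv:2610.21587.

DeRobertis, L. (1978). The use of partial prior knowledge in Bayesian inference. PhD Thesis, Yale University.

Douc, R., Gassiat, E., Landelle, B., Moulines, E. (2010). Forgetting of the initial distribution for nonergodic hidden Markov chains. *The Annals of Applied Probability, 20*, 1638–1662.

John, F., Nirenberg, L. (1961). On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics, 14*, 415–426.

Kalman, R. E., Bucy, R. S. (1961). New results in linear filtering and prediction theory. *Journal of Basic Engineering, 83*, 95–108.

Kannan, R., Lovász, L., Simonovits, M. (1995). Isoperimetric problems for convex bodies and a localization lemma. *Discrete and Computational Geometry, 13*, 541–559.

Klartag, B. (2017). Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society, 249*, no. 1180.

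Kleptsyna, M. L., Veretennikov, A. Yu. (2008). On discrete time ergodic filters with wrong initial data. *Probability Theory and Related Fields, 141*, 411–444.

Kolmogorov, A. N., Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and its Applications, 5*, 204–208.

Korenovskyy, A. A., Lerner, A. K., Stokolos, A. M. (2005). On a multidimensional form of F. Riesz's "rising sun" lemma. *Proceedings of the American Mathematical Society, 133*, 1437–1440.

Linfoot, E. H. (1957). An informational measure of correlation. *Information and Control, 1*, 85–89.

Lovász, L., Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures and Algorithms, 4*, 359–412.

Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms, 30*, 307–358.

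Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged), 34*, 335–343.

Röckner, M., Wang, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *Journal of Functional Analysis, 185*, 564–603.

Smith, J. Q. (1979). A generalisation of the Bayesian steady forecasting model. *Journal of the Royal Statistical Society B, 41*, 375–387.

Smith, J. Q., Rigat, F. (2012). Isoseparation and robustness in parametric Bayesian inference. *Annals of the Institute of Statistical Mathematics, 64*, 495–519.

van Handel, R. (2009). Uniform observability of hidden Markov models and filter stability for unstable signals. *The Annals of Applied Probability, 19*, 1172–1199.

Whiteley, N. (2021). Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Processes and their Applications, 135*, 31–50.
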